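\documentclass[a4paper,prl,notitlepage,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\begin{document}
\title{Quantum re-uploading models that generalize have classical surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical surrogate reproduces the predictions of a quantum learning model without a quantum computer. Known constructions for re-uploading models either scale exponentially in the number of data features or require special circuits or data, and generalization has been proposed as the place where these models could keep an advantage. We show that generalization is itself the condition for having a surrogate. For any re-uploading circuit, we build a surrogate from unlabeled inputs. Its squared error is, at every point, at most four times the summed prediction errors of the circuit's layerwise quantum kernels. For any ansatz with free depth and observable, on any data domain, we prove that polynomial-size surrogates in the supremum norm exist if and only if the model class can be learned from polynomially many examples. The surrogates certify their own accuracy and answer an unlimited stream of inputs with polynomially many quantum runs in total. If the blocks between the encoding gates are unrestricted too, a classical polynomial-time learner matches the minimax error of all quantum learners up to a logarithmic factor.
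\end{abstract}

\maketitle

A useful \emph{quantum learning model} has to generalize from a feasible amount of data, and it has to do something a classical model cannot. Schreiber, Eisert and Meyer~\cite{schreiber} made the second demand concrete through \emph{classical surrogates}, classical models that agree with a trained quantum model on all inputs. They constructed surrogates for \emph{re-uploading models}~\cite{perez} by a discrete Fourier transform, at a cost exponential in the number $d$ of data features. Their work leaves two questions. Which structure removes this cost? And can better generalization provide the quantum advantage that they did not find in training?

The first question has since received several sufficient conditions. Random Fourier features, classical kernels and tensor networks succeed when the Fourier coefficients are concentrated, suitably aligned or weakly entangled~\cite{landman,sweke,sahebi,swekekernel,shin}. Other constructions cover models that upload the data last~\cite{shadows} and small patches of inputs~\cite{lerch,nair}. Ref.~\cite{masot} gives an overview. Not every model has a surrogate unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$~\cite{shadows}.

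As for the second question, the generalization of a fixed quantum feature map is governed by its spectrum~\cite{kubler,banchi}. Numerical studies find that quantum kernels become close to classical ones once they are tuned to generalize~\cite{slattery,florez}, which recalls the suspected link between trainability and simulability~\cite{cerezo}. The closest analytical result is due to Shin, Sweke and Jeong~\cite{etk}. They show that generalizing kernels from a restricted single-layer family can be evaluated classically. On the other hand, the discrete logarithm kernel generalizes and is believed to be classically hard~\cite{liu}.

In this work, we prove that the two questions have a common answer. A class of re-uploading models has small surrogates precisely when it generalizes \emph{at every depth}, for arbitrary observables. We need no assumption on the trainable gates, the entanglement, the Fourier coefficients or the geometry of the data. We then show that the inductive bias of the encoding gates can be exploited near-optimally by a classical learner.

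\emph{Classical surrogates.}
Let $\calF$ be a class of functions on an arbitrary domain $\calX\subseteq[0,2\pi]^d$. Asymptotic statements refer to families of classes indexed by a size $s$, and ``polynomial'' means polynomial in $s$ and $1/\epsilon$.

\begin{definition}[Small surrogates]
The class $\calF$ has \emph{small surrogates} if, for all $f\in\calF$ and $\epsilon\in(0,1]$, a classical circuit of polynomial size computes a function $g$ with $\sup_{\xx\in\calX}|f(\xx)-g(\xx)|\le\epsilon$.
\end{definition}

The circuit reads polynomially many bits of each feature. Ref.~\cite{schreiber} also asks for an efficient process that finds $g$. We treat existence and construction separately.

\emph{Variational re-uploading models.}
A circuit with $L$ layers prepares $|\psi_0\rangle=W^{(0)}|0\rangle$ and then
\begin{align}
|\psi_j(\xx)\rangle=W^{(j)}S^{(j)}(\xx)|\psi_{j-1}(\xx)\rangle .
\end{align}
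It predicts $f(\xx)=\langle\psi_L(\xx)|M|\psi_L(\xx)\rangle$, where $\|M\|_\infty\le1$. The blocks $W^{(j)}$ are arbitrary unitaries. After absorbing basis changes into them, we write the encoding layers as
\begin{align}
S^{(j)}(\xx)=\sum_z e^{-i\varphi_j(\xx,z)}|z\rangle\langle z| .
\end{align}
The phases $\varphi_j$ are computable in polynomial time, and they are $\Lambda$-Lipschitz on $[0,2\pi]^d$ in the maximum norm, with $\Lambda\ge2$. The size $s$ bounds $d$, $L$, $\log\Lambda$ and the number of qubits. This covers the rotation encodings of Ref.~\cite{schreiber} and the feature maps of Ref.~\cite{havlicek}. Non-commuting encoding gates count as separate layers.

An \emph{ansatz} is any set of such circuits, possibly a single one. Its \emph{model class} $\calF$ consists of all functions
\begin{align}\label{eq:class}
\xx\mapsto\langle\psi_j(\xx)|M|\psi_j(\xx)\rangle ,
\end{align}
where the circuit belongs to the ansatz, $1\le j\le L$ and $\|M\|_\infty\le1$. Depth and observable are thus free, while the blocks may be constrained in any way.

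\emph{Measures of generalization.}
We use three standard measures. The first belongs to the quantum kernel at depth $j$, $k_j(\xx,\xx')=|\langle\psi_j(\xx)|\psi_j(\xx')\rangle|^2$. Given training inputs $\xx_1,\dots,\xx_N$ and $\tau\in(0,1]$, set
\begin{align}
v_j(\xx)=1-\boldsymbol{k}^T(K+\tau)^{-1}\boldsymbol{k},
\end{align}
with $K_{ab}=k_j(\xx_a,\xx_b)$ and $\boldsymbol{k}_a=k_j(\xx_a,\xx)$. This is the mean squared error of kernel ridge regression at $\xx$, when the target is drawn from the Gaussian process with covariance $k_j$ and the labels carry noise of variance $\tau$. Its average over random training and test inputs is the \emph{learning curve} of the kernel~\cite{rasmussen}.

The second is the Rademacher complexity
\begin{align}
\calR_m(\calF)=\sup_{\xx_1,\dots,\xx_m\in\calX}\bbE_\sigma\sup_{f\in\calF}\frac1m\sum_{a=1}^m\sigma_af(\xx_a),
\end{align}
where the $\sigma_a$ are independent random signs.

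The third is the minimax error. For a distribution $P$ on $\calX\times[-1,1]$, let $\err_P(h)=\bbE|y-h(\xx)|$ and
\begin{align}
\calE_m(\calF)=\inf_{\text{learner}}\sup_P\Big[\bbE\,\err_P(h)-\inf_{f\in\calF}\err_P(f)\Big].
\end{align}
Here $P$ ranges over finitely supported distributions. The learner receives $m$ \emph{quantum examples} $\sum_{\xx,y}\sqrt{P(\xx,y)}|\xx,y\rangle$, has unlimited quantum computation, and may output any predictor $h$ with values in $[-1,1]$. Hence $\calE_m$ is also a lower bound for every learner that uses classical data.

\emph{Data-based classical surrogates.}
We expand the state at each depth in the states of the training inputs, which we call \emph{anchors}. Such expansions are familiar from the Nystr\"om method~\cite{nystrom}, reduced bases~\cite{devore} and quantum-assisted simulation~\cite{bharti}. For $j\ge1$, define
\begin{align}
\Psi_j&=\sum_{a=1}^N|\psi_j(\xx_a)\rangle\langle a|,\qquad G_j=\Psi_j^\dagger\Psi_j,\\
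J_j&=\Psi_j(G_j+\tau)^{-1/2},
\end{align}
and let $J_0=|\psi_0\rangle$. Each layer is compressed to a matrix of size at most $N\times N$,
\begin{align}
A_j(\xx)=J_j^\dagger W^{(j)}S^{(j)}(\xx)J_{j-1}.
\end{align}
With $u(\xx)=A_L(\xx)\cdots A_1(\xx)\in\bbC^N$, the surrogate and its \emph{certificate} are
\begin{align}
g(\xx)&=u(\xx)^\dagger J_L^\dagger MJ_L\,u(\xx),\\
c(\xx)&=1-u(\xx)^\dagger J_L^\dagger J_L\,u(\xx).
\end{align}

We obtain these matrices from \emph{runs} of the circuit. In a run, one control qubit selects between two settings of the encoding layers, and the circuit may be stopped and measured after any layer. This is more access than the black-box evaluations of Ref.~\cite{schreiber}, and it is available to whoever owns the trained circuit.

\begin{theorem}[Pointwise guarantee]\label{thm:point}
For every circuit, observable, list of anchors, $\tau\in(0,1]$ and input $\xx$,
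\begin{align}
|f(\xx)-g(\xx)|^2&\le4\sum_{j=1}^Lv_j(\xx),\label{eq:main}\\
|f(\xx)-g(\xx)|^2&\le4L\,c(\xx)\le32L\sum_{j=1}^Lv_j(\xx).\label{eq:cert}
\end{align}
For $\eta,\delta\in(0,1)$, a total of $\tilde O(dL^3N^6\eta^{-2}\tau^{-4})$ runs yields classical circuits $\hat g$ and $\hat c$ that are uniformly $\eta$-close to $g$ and $c$ with probability at least $1-\delta$. Their size and the time to assemble them are polynomial in $s$, $N$, $1/\tau$, $1/\eta$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:error} and~\ref{app:estimate}. The squared compression errors of the layers add up, as in the quantum union bound~\cite{sen,gao}, and each is at most $v_j$. Since an encoding layer is diagonal, one set of measurement records estimates $A_j(\xx)$ for all $\xx$ at once.
\end{proof}

The notation $\tilde O$ hides logarithms of the parameters, including $\Lambda$ and $1/\delta$. For rotation encodings, $\hat g$ is a product of sparse matrix-valued Fourier series, so it can contain exponentially many frequencies.

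Averaging Eq.~\eqref{eq:main} gives a statement for every data distribution: the mean squared error of the surrogate is at most four times the sum of the layerwise learning curves. The proof approximates the state $|\psi_L(\xx)\rangle$ itself, and hence also the kernel $k_L$. If the learning curves are small, then after one label-free quantum stage all kernel training and inference can be done classically. This is a rigorous counterpart of the observations in Refs.~\cite{slattery,florez}, with the difference that our classical kernel has measured coefficients.

\emph{Generalization and surrogates are equivalent.}
The same construction gives our main result, which holds in the supremum norm.

\begin{theorem}[Equivalence]\label{thm:equiv}
For the model class $\calF$ of any ansatz on any domain, the following are equivalent.
\begin{enumerate}
\item[(a)] For all $\epsilon$, we have $\calR_m(\calF)\le\epsilon$ for a polynomial $m$.
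\item[(b)] For all $\epsilon$, we have $\calE_m(\calF)\le\epsilon$ for a polynomial $m$.
\item[(c)] $\calF$ has small surrogates.
\end{enumerate}
Quantitatively, if $3\calR_m(\calF)\le\tau\le1$, then every $f\in\calF$ has a list of fewer than $Lm$ anchors for which
\begin{align}\label{eq:sup}
\sup_{\xx\in\calX}|f(\xx)-g(\xx)|\le2\sqrt{L\tau}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:equiv}. An input on which the surrogate fails has, at some depth, a state far from the anchor states. If this happened often, the pretty good measurement~\cite{pgm} of those states would fit random labels.
\end{proof}

The new implication is the one that leads to (c). For general function classes, learnability from few examples says nothing about the cost of evaluation. Here it bounds that cost, even if the blocks have exponential circuit complexity. The Fourier setting of Ref.~\cite{schreiber} is one instance, since a class with $T$ frequencies has $\calR_m\le\sqrt{T/m}$. By the converse, every other construction of small surrogates for a class of the form~\eqref{eq:class} is confined to cases that Eq.~\eqref{eq:sup} covers.

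Finding the anchors requires some access to the domain, because every class generalizes on a domain with one point. The certificate lets us collect them during deployment. Fix a model $f\in\calF$ and $\epsilon\in(0,1]$, and set
\begin{align}\label{eq:params}
\theta=\frac{\epsilon^2}{8L},\qquad\eta=\frac\theta2,\qquad\tau=\frac{\epsilon^2}{128L^2}.
\end{align}
Start without anchors, so that $\hat c=1$. When an input $\xx$ arrives, evaluate $\hat c(\xx)$. If it exceeds $\theta$, add $\xx$ to the anchors and rebuild $\hat g$ and $\hat c$, with failure probability $\delta/(Lm)$. Then answer $\hat g(\xx)$.

\begin{theorem}[Certified surrogation]\label{thm:online}
Suppose $\calR_m(\calF)\le\epsilon^2/(400L^2)$. Consider any stream of inputs from $\calX$, which may be infinite and chosen by an adaptive adversary. With probability at least $1-\delta$, every answer is within $\epsilon$ of $f$, and the surrogate is rebuilt fewer than $Lm$ times.
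\end{theorem}

The proof is in Appendix~\ref{app:equiv}. The protocol has no outliers, which is the reason Ref.~\cite{schreiber} insists on the supremum norm. Suppose a classical routine finds a point of $\calX$ with $\hat c>\theta$ whenever one exists. Feeding its outputs to the protocol then produces a surrogate for all of $\calX$, with polynomially many runs and calls to the routine.

\emph{Training without a quantum computer.}
We now turn to the second question. Let each $S^{(j)}(\xx)$ be a single encoding gate on a register of dimension $q\ge2$. Let $\calQ$ be the class of all models that use these $L$ gates in order, with arbitrary ancillas, blocks and observables of norm at most one. This class expresses the inductive bias of the encoding alone. It lies between a fixed ansatz and the bounded Fourier series used in Ref.~\cite{caro}. Splitting layers into gates shows that every model of Ref.~\cite{schreiber} with local encodings and $\|M\|_\infty\le1$ belongs to such a class with constant $q$.

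\begin{theorem}[Classical learning is near-optimal]\label{thm:learn}
There is a classical algorithm that takes $m$ labeled examples and the matrices $S^{(j)}(\xx_a)$, and runs in time $\mathrm{poly}(m,q,L,1/\eta)$. It returns a model $h\in\calQ$ of Hilbert space dimension $q^2m$ whose training error is within $\eta$ of the optimum over $\calQ$. For every domain $\calX$ and every distribution $P$ on $\calX\times[-1,1]$,
\begin{align}\label{eq:learn}
\bbE\,\err_P(h)-\inf_{f\in\calQ}\err_P(f)\le C\,\calE_m\log^{1.6}\frac2{\calE_m}+\eta ,
\end{align}
where $\calE_m=\calE_m(\calQ)$ and $C$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:learn}. On the training set, a re-uploading model is a quantum query algorithm with $m$ possible oracles. Training therefore reduces to the semidefinite program of Barnum, Saks and Szegedy~\cite{bss,barnum}. Since $\calQ$ is convex, a theorem of Mendelson and Vershynin~\cite{mv} turns its Rademacher complexity into a lower bound for every learner.
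\end{proof}

The output $h$ is small enough to evaluate classically. Convex training was known for a fixed feature map, given quantum estimates of its kernel~\cite{schuld}. Classical kernel methods work in a larger linear space, and their guarantees depend on its alignment with the target~\cite{sweke,swekekernel}. Theorem~\ref{thm:learn} optimizes over the quantum class itself and compares errors at the same sample size. It thereby excludes even a polynomial quantum advantage in the minimax error of $\calQ$, in any dimension $d$.

\emph{Limits of the results.}
Theorem~\ref{thm:equiv} gives constant accuracy once $\calR_m$ is a small multiple of $1/L$. This scale is optimal, and the intermediate depths cannot be ignored.

\begin{proposition}\label{prop:sharp}
Let $\calX=\{0,\pi\}^d$, let $h\colon\calX\to\{0,1\}$ be arbitrary, and let $L\ge4$ be even. There is an $L$-layer model with $f=1$ where $h=0$ and $0\le f\le e^{-4}$ where $h=1$. Its final states span at most $L$ dimensions, and the model class of its circuit has $\calR_m\le3/L$ for $m=4L^5$.
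\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Most functions $h$ have no small circuits, so these models have no small surrogates of accuracy $1/3$. For $h$ in $\mathsf{BQP}$, the blocks can be implemented efficiently up to exponentially small error, and the conclusion persists unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$. The circuit stores the input and later uncomputes it, as does the feature map of Ref.~\cite{liu}. By Theorem~\ref{thm:equiv}, every circuit that computes a classically hard function must be able to memorize at some depth.

The free observable is needed too, since a class consisting of one hard function generalizes trivially. Purity also matters. A circuit with one clean qubit~\cite{dqc1} has Rademacher complexity at most $\sqrt{2/m}$ at each depth, by Cauchy--Schwarz, and is believed to be hard to simulate.

Finally, the coefficients of a surrogate may be hard to find classically. Training advantages of restricted ans\"atze on particular tasks~\cite{shadows} are therefore compatible with our results. We do not know whether Theorem~\ref{thm:learn} extends to the smaller class that allows blocks only between whole layers of parallel rotations.

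\emph{Conclusion.}
For re-uploading models with free depth and observable, small classical surrogates exist exactly when the models can be learned from few examples. When the blocks between the encoding gates are free as well, a classical computer learns them near-optimally. A search for quantum advantage should therefore concentrate on restricted readouts, on circuits that uncompute information about their input, and on restricted ans\"atze whose training is classically hard. The exponents in Theorem~\ref{thm:point} are large, and reducing them would make the certificate a practical test for proposed models.

\clearpage
\setcounter{secnumdepth}{2}
\onecolumngrid
\appendix

\section{Error guarantees}\label{app:error}

We drop the ket notation where convenient. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the trace, Frobenius and operator norms. Logarithms are natural.

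Since $J_j^\dagger J_j=G_j(G_j+\tau)^{-1}$, each $J_j$ is a contraction, and $T_j=J_jJ_j^\dagger$ satisfies $0\le T_j\le I$. Define the \emph{residual} at depth $j$ by
\begin{align}
r_j(\xx)=\langle\psi_j(\xx)|(I-T_j)|\psi_j(\xx)\rangle .
\end{align}
Without anchors we set $T_j=0$, $g=0$ and $c=1$. Completing the square gives
\begin{align}\label{eq:var}
r_j(\xx)=\min_{\alpha\in\bbC^N}\Big[\|\psi_j(\xx)-\Psi_j\alpha\|^2+\tau\|\alpha\|^2\Big].
\end{align}
Thus adding anchors never increases a residual, and $r_j(\xx)\le\tau$ whenever $\xx$ is an anchor.

\begin{lemma}\label{lem:add}
For every input, $|f-g|^2\le4\sum_jr_j$, \ $|f-g|^2\le4Lc$, \ and $c\le8\sum_jr_j$.
\end{lemma}
\begin{proof}
Fix $\xx$. Set $\tilde\psi_0=\psi_0$, $\phi_j=W^{(j)}S^{(j)}(\xx)\tilde\psi_{j-1}$ and $\tilde\psi_j=T_j\phi_j$. By induction, $\tilde\psi_j=J_jA_j\cdots A_1$. Hence $g=\langle\tilde\psi_L|M|\tilde\psi_L\rangle$ and $c=1-\|\tilde\psi_L\|^2$. Let $e_j=\|\psi_j-\tilde\psi_j\|$. As $\|\tilde\psi_L\|\le1$, we have $|f-g|\le2e_L$.

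The vector $\chi_j=\psi_j-\phi_j$ has norm $e_{j-1}$ by unitarity, and
\begin{align}
\psi_j-\tilde\psi_j=(I-T_j)\psi_j+T_j\chi_j .
\end{align}
In an eigenbasis of $T_j$, every coordinate of the right side is a convex combination of the corresponding coordinates of $\psi_j$ and $\chi_j$. Convexity of $|\cdot|^2$ gives
\begin{align}
e_j^2\le r_j+\langle\chi_j|T_j|\chi_j\rangle=r_j+e_{j-1}^2-b_j,\qquad b_j=\langle\chi_j|(I-T_j)|\chi_j\rangle\ge0 .
\end{align}
Summing over $j$, with $e_0=0$, yields
\begin{align}\label{eq:tele}
e_L^2+\sum_jb_j\le\sum_jr_j .
\end{align}
This proves the first claim.

Since $\|\phi_j\|=\|\tilde\psi_{j-1}\|$, we can write $c=\sum_jc_j$ with $c_j=\langle\phi_j|(I-T_j^2)|\phi_j\rangle$. The inequality $(I-T_j)^2\le I-T_j^2$ gives
\begin{align}
e_j\le\|\chi_j\|+\|(I-T_j)\phi_j\|\le e_{j-1}+\sqrt{c_j}.
\end{align}
By Cauchy--Schwarz, $e_L^2\le Lc$, which is the second claim.

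Finally, $I-T_j^2\le2(I-T_j)$ and $\phi_j=\psi_j-\chi_j$ imply $c_j\le4(r_j+b_j)$. The third claim now follows from Eq.~\eqref{eq:tele}.
\end{proof}

\begin{lemma}\label{lem:kernel}
For all $j$ and $\xx$, $r_j(\xx)\le v_j(\xx)$.
\end{lemma}
\begin{proof}
Write $\psi=\psi_j(\xx)$ and $\psi^a=\psi_j(\xx_a)$, and let $\rho$ and $\rho^a$ be the projectors onto these states. The kernel is the Frobenius inner product of such projectors. As in Eq.~\eqref{eq:var},
\begin{align}
v_j(\xx)=\min_{\beta\in\mathbb{R}^N}\Big[\big\|\rho-\sum_a\beta_a\rho^a\big\|_2^2+\tau\|\beta\|^2\Big].
\end{align}
Take the minimizer and set $\alpha_a=\beta_a\langle\psi^a|\psi\rangle$. Then $\|\alpha\|\le\|\beta\|$ and $\psi-\Psi_j\alpha=(\rho-\sum_a\beta_a\rho^a)\psi$. The norm of this vector is at most $\|\rho-\sum_a\beta_a\rho^a\|_2$. Inserting $\alpha$ into Eq.~\eqref{eq:var} concludes the proof.
\end{proof}

Lemmas~\ref{lem:add} and~\ref{lem:kernel} give Eqs.~\eqref{eq:main} and~\eqref{eq:cert}.

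\section{Sample complexity of building the surrogate}\label{app:estimate}

We now prove the remaining part of Theorem~\ref{thm:point}. Let $\Psi_0=|\psi_0\rangle$ and $D_0=1$. For $j\ge1$, let
\begin{align}
D_j=(G_j+\tau)^{-1/2},\qquad F_j(\xx)=\Psi_j^\dagger W^{(j)}S^{(j)}(\xx)\Psi_{j-1},\qquad B=\Psi_L^\dagger M\Psi_L .
\end{align}
The matrices that define $g$ and $c$ are
\begin{align}\label{eq:three}
A_j=D_jF_jD_{j-1},\qquad J_L^\dagger MJ_L=D_LBD_L,\qquad J_L^\dagger J_L=D_LG_LD_L .
\end{align}

\begin{lemma}\label{lem:entries}
Let $\xi\in(0,1)$. With $O\big(\xi^{-2}[d\log(\Lambda/\xi)+\log(LN/\delta)]\big)$ runs per entry, all entries of $G_j$, $B$ and $F_j(\xx)$ can be estimated to accuracy $\xi$, simultaneously for all $j$ and all $\xx\in[0,2\pi]^d$, with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
We have $F_j(\xx)_{ab}=\langle\chi|S^{(j)}(\xx)|\chi'\rangle$, where $\chi=S^{(j)}(\xx_a)\psi_{j-1}(\xx_a)$ and $\chi'=\psi_{j-1}(\xx_b)$. Both states are prepared by the same blocks. Controlling only the encoding layers therefore prepares $(|0\rangle|\chi\rangle+|1\rangle|\chi'\rangle)/\sqrt2$.

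Draw $w\in\{1,i\}$ uniformly. On the control qubit, measure the Pauli operator $X$ if $w=1$ and $Y$ if $w=i$, with outcome $o=\pm1$. Measure the other qubits in the computational basis, with outcome $z$. Since $X+iY=2|0\rangle\langle1|$,
\begin{align}
\bbE\big[2wo\,e^{-i\varphi_j(\xx,z)}\big]=\langle\chi|S^{(j)}(\xx)|\chi'\rangle\qquad\text{for every }\xx .
\end{align}
The experiment does not depend on $\xx$. We store the records $(w,o,z)$ and use their sample mean as the estimate.

Each term has modulus $2$ and is $2\Lambda$-Lipschitz in $\xx$. It therefore suffices to reach accuracy $\xi/2$ on a grid of spacing at most $\xi/(8\Lambda)$, which has $O(\Lambda/\xi)^d$ points. Hoeffding's inequality for the real and imaginary parts, with a union bound over the grid and the $O(LN^2)$ entries, gives the stated number of runs.

For $G_j$ and $B$, take $\chi=\psi_j(\xx_a)$ and $\chi'=\psi_j(\xx_b)$, with $j=L$ in the case of $B$. Replace the phase factor by $1$ for $G_j$, and by the outcome of measuring $M$ for $B$.
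\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
On the event of Lemma~\ref{lem:entries}, each estimated matrix has Frobenius error at most $N\xi$. We project the estimate of $G_j$ onto the positive semidefinite cone, which does not increase this error, and use the result to define $\hat D_j$.

The function $t\mapsto(t+\tau)^{-1/2}$ has Lipschitz constant $\tau^{-3/2}/2$ on $[0,\infty)$. A scalar function keeps its Lipschitz constant when applied to Hermitian matrices in the Frobenius norm. Hence
\begin{align}
\|\hat D_j-D_j\|_\infty\le\tfrac12\tau^{-3/2}N\xi,\qquad\|D_j\|_\infty,\|\hat D_j\|_\infty\le\tau^{-1/2}.
\end{align}
The matrices $F_j$, $B$ and $G_L$ have operator norm at most $N$. Replacing one factor at a time, each product in Eq.~\eqref{eq:three} is thus estimated with operator norm error at most
\begin{align}
\frac{N\xi}{\tau}+\frac{N^2\xi}{\tau^2}\le\frac{2N^2\xi}{\tau^2}=:\zeta .
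\end{align}

Choose $\xi=\eta\tau^2/(24LN^2)$, so that $\zeta=\eta/(12L)$. Both $g$ and $1-c$ are products of $2L+1$ contractions. The real parts of the estimated products therefore have error at most
\begin{align}
(1+\zeta)^{2L+1}-1\le6L\zeta=\eta/2 .
\end{align}
Carrying polynomially many bits of the input, the phases and the matrices keeps the rounding error below $\eta/2$.

The number of runs is $O(LN^2)\cdot\tilde O(d\xi^{-2})=\tilde O(dL^3N^6\eta^{-2}\tau^{-4})$. Evaluating $\hat g$ or $\hat c$ takes one phase evaluation per stored record and $O(L)$ matrix products.
\end{proof}

The experiment is well defined for arbitrary blocks and observables, and it succeeds with positive probability. Circuits $\hat g$ and $\hat c$ of the stated size therefore exist regardless of the gate complexity of the model.

\section{Generalization and the supremum norm}\label{app:equiv}

We first show that states with a spread-out Gram matrix can fit random labels.

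\begin{lemma}\label{lem:pgm}
Let $G$ be the Gram matrix of $\psi_j(\xx_1),\dots,\psi_j(\xx_m)$, for a circuit of the ansatz, a depth $j$ and inputs in $\calX$. Then $\Tr\sqrt G\le m\sqrt{\calR_m(\calF)}$.
\end{lemma}
\begin{proof}
Let $\Psi$ have these states as columns. Its polar decomposition gives a partial isometry $V$ with $V^\dagger\Psi=\sqrt G$. For signs $\sigma$, the observable $M_\sigma=V\operatorname{diag}(\sigma)V^\dagger$ has norm at most one. It defines a function $f_\sigma\in\calF$ with $f_\sigma(\xx_b)=\sum_a\sigma_a|(\sqrt G)_{ab}|^2$. Therefore
\begin{align}
\calR_m(\calF)\ge\bbE_\sigma\frac1m\sum_b\sigma_bf_\sigma(\xx_b)=\frac1m\sum_b(\sqrt G)_{bb}^2\ge\Big(\frac1m\Tr\sqrt G\Big)^2 .
\end{align}
\end{proof}

Fix a circuit and $\tau$. We call a sequence in $\calX$ \emph{novel} if each of its elements has $r_j>\tau$ at some depth $j$ when its predecessors serve as anchors. The next lemma uses the log-determinant argument known from Gaussian process bandits~\cite{srinivas}.

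\begin{lemma}\label{lem:novel}
If $\tau\ge3\calR_m(\calF)$, every novel sequence has fewer than $Lm$ elements.
\end{lemma}
\begin{proof}
Otherwise, $m$ elements have residual above $\tau$ at one common depth $j$. Delete all other elements. By Eq.~\eqref{eq:var}, the residual $r^{(t)}$ of the $t$-th remaining element, with respect to the remaining ones before it, still exceeds $\tau$.

Let $G^{(t)}$ be the depth-$j$ Gram matrix of the first $t$ remaining elements. The Schur complement of $G^{(t-1)}+\tau$ in $G^{(t)}+\tau$ equals $\tau+r^{(t)}$, which exceeds $2\tau$. For $G=G^{(m)}$, it follows that $\det(I+G/\tau)>2^m$.

On the other hand, the inequality $\log(1+t)\le\sqrt t$ and Lemma~\ref{lem:pgm} give
\begin{align}
\log\det(I+G/\tau)\le\frac{\Tr\sqrt G}{\sqrt\tau}\le\frac m{\sqrt3}<m\log2 .
\end{align}
This is a contradiction.
\end{proof}

For lower bounds on learning we use a standard consequence of state indistinguishability, compare Ref.~\cite{adw}.

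\begin{lemma}\label{lem:guess}
Let $P_\sigma$, for $\sigma\in\{\pm1\}^k$, be finitely supported distributions. Suppose that $\sum_{\xx,y}\sqrt{P_\sigma(\xx,y)P_{\sigma'}(\xx,y)}\ge1-\gamma\ge0$ whenever $\sigma$ and $\sigma'$ differ in one position. Draw $\sigma$ uniformly and fix an index $a$. Any value $\hat y\in[-t,t]$ computed from $m$ quantum examples of $P_\sigma$ satisfies $\bbE[\sigma_a\hat y]\le t\sqrt{2m\gamma}$.
\end{lemma}
\begin{proof}
Condition on all signs except $\sigma_a$. The two possible states of the $m$ examples are pure and have overlap at least $(1-\gamma)^m$. Their trace distance is thus at most $\sqrt{1-(1-\gamma)^{2m}}\le\sqrt{2m\gamma}$. The two conditional means of $\hat y$ differ by at most $2t$ times this distance, and the mean of $\sigma_a\hat y$ is half their difference.
\end{proof}

We also use two textbook bounds~\cite{mohri}. By symmetrization and contraction, a function $h\in\calF$ that minimizes the training error on $m$ independent examples up to $\eta$ obeys
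\begin{align}\label{eq:erm}
\bbE\,\err_P(h)-\inf_{f\in\calF}\err_P(f)\le2\calR_m(\calF)+\eta .
\end{align}
By Massart's lemma, a class of $K$ functions with values in $[-1,1]$ has $\calR_m\le\sqrt{2\log(K)/m}$.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
We begin with Eq.~\eqref{eq:sup}. We may assume that $f$ has depth $L$, since a smaller depth only improves the bounds. By Lemma~\ref{lem:novel}, there is a novel sequence that cannot be extended, and it has fewer than $Lm$ elements. With these anchors, $r_j(\xx)\le\tau$ for all $j$ and all $\xx\in\calX$. Lemma~\ref{lem:add} then gives Eq.~\eqref{eq:sup}.

(a)$\Rightarrow$(c). Set $\tau=\epsilon^2/(16L)$ and choose a polynomial $m$ with $\calR_m\le\tau/3$. By Eq.~\eqref{eq:sup}, $g$ is uniformly $\epsilon/2$-close to $f$. Appendix~\ref{app:estimate} with $\eta=\epsilon/2$ provides a circuit $\hat g$ of polynomial size that is uniformly $\epsilon/2$-close to $g$.

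(c)$\Rightarrow$(a). Clip the surrogates of accuracy $\epsilon/2$ to $[-1,1]$. There are at most $2^b$ of them, for a polynomial $b$. Hence $\calR_m\le\epsilon/2+\sqrt{2b\log(2)/m}$, which is at most $\epsilon$ for a polynomial $m$.

(a)$\Rightarrow$(b). Measuring the quantum examples gives classical ones, so Eq.~\eqref{eq:erm} implies $\calE_m\le2\calR_m$.

(b)$\Rightarrow$(a). Fix $\xx_1,\dots,\xx_k\in\calX$, and let $P_\sigma$ be the distribution of $(\xx_a,\sigma_a)$ for uniform $a$. Every predictor $h$ with values in $[-1,1]$ has
\begin{align}
\err_{P_\sigma}(h)=1-\frac1k\sum_a\sigma_ah(\xx_a).
\end{align}
Neighboring distributions share mass $1-1/k$, so Lemma~\ref{lem:guess} applies with $\gamma=1/k$ and $t=1$. Averaging the excess error over $\sigma$ and taking the supremum over the inputs gives
\begin{align}
\calE_m\ge\calR_k-\sqrt{2m/k}.
\end{align}
If $\calE_m\le\epsilon/2$, then $\calR_k\le\epsilon$ for $k=\lceil8m/\epsilon^2\rceil$.
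\end{proof}

The guarantee of Theorem~\ref{thm:online} is of the ``knows what it knows'' type introduced in Ref.~\cite{kwik}.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The parameters in Eq.~\eqref{eq:params} satisfy $\theta/2=8L\tau$ and $\tau\ge3\calR_m(\calF)$. Every rebuild uses fresh runs. Conditioned on the past, it fails to be uniformly $\eta$-accurate with probability at most $\delta/(Lm)$. With probability at least $1-\delta$, none of the first $Lm$ rebuilds fails, and we assume this from now on.

Suppose an accurate certificate rejects $\xx$, that is, $\hat c(\xx)>\theta$. Then $c(\xx)>8L\tau$, and Lemma~\ref{lem:add} shows that $r_j(\xx)>\tau$ for some $j$. The anchors therefore form a novel sequence. By Lemma~\ref{lem:novel}, their number never reaches $Lm$. In particular, all rebuilds are accurate.

If $\xx$ has just been added, then $r_j(\xx)\le\tau$ for all $j$. Hence $c(\xx)\le\theta/2$ and $\hat c(\xx)\le\theta$. So $\hat c(\xx)\le\theta$ holds whenever an answer is given, which implies $c(\xx)\le3\theta/2$. Lemma~\ref{lem:add} yields
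\begin{align}
|f(\xx)-\hat g(\xx)|\le2\sqrt{3L\theta/2}+\eta\le\frac{\sqrt3}2\epsilon+\frac\epsilon{16}<\epsilon .
\end{align}
\end{proof}

\section{Guarantees for the classical learner}\label{app:learn}

\subsection{Training as a convex program}

The following description of quantum circuits by Gram matrices is that of Refs.~\cite{bss,barnum}. We give a version that tolerates violated constraints, so that an approximate solution suffices.

Consider vectors $\xi_a=\sum_{k=1}^q|k\rangle\otimes\xi_{ak}$ for $a=1,\dots,m$, where the first factor is the encoding register. Their \emph{component Gram matrix} is the $mq\times mq$ matrix $\Gamma_{ak,bl}=\langle\xi_{ak}|\xi_{bl}\rangle$. Every positive semidefinite $\Gamma$ arises in this way with $\xi_{ak}\in\bbC^{mq}$. Let $Z=\operatorname{diag}(1,-1,\dots,-1)$ act on $\bbC^q$, and define the linear maps
\begin{align}
\In(\Gamma)_{ab}&=\sum_k\Gamma_{ak,bk},\qquad\qquad p_a(\Gamma)=\sum_kZ_{kk}\Gamma_{ak,ak},\\
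\Out_j(\Gamma)_{ab}&=\sum_{k,l}\big(S^{(j)}(\xx_a)^\dagger S^{(j)}(\xx_b)\big)_{kl}\Gamma_{ak,bl}.
\end{align}
Then $\In(\Gamma)$ is the Gram matrix of the vectors $\xi_a$, and $\Out_j(\Gamma)$ is that of the vectors $S^{(j)}(\xx_a)\xi_a$. Moreover, $p_a(\Gamma)=\langle\xi_a|Z\otimes I|\xi_a\rangle$.

Our variables are positive semidefinite matrices $\Gamma_1,\dots,\Gamma_{L+1}$ of trace $m$. With $E$ the all-ones matrix, set
\begin{align}
\Delta_0=\In(\Gamma_1)-E,\qquad\Delta_j=\In(\Gamma_{j+1})-\Out_j(\Gamma_j)\quad(1\le j\le L).
\end{align}

\begin{lemma}\label{lem:sdp}
For every $f\in\calQ$ there are variables with all $\Delta_j=0$ and $p_a(\Gamma_{L+1})=f(\xx_a)$. Conversely, from any variables one can efficiently construct a model $h\in\calQ$ on $\bbC^q\otimes\bbC^{mq}$ with
\begin{align}\label{eq:round}
\frac1m\sum_a|h(\xx_a)-p_a(\Gamma_{L+1})|\le2\sum_{j=0}^L\sqrt{\|\Delta_j\|_1/m}.
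\end{align}
\end{lemma}
\begin{proof}
Given $f$, let $\Gamma_j$ be the component Gram matrix of the states $\psi_{j-1}(\xx_a)$ for $j\le L$. Let $\Gamma_{L+1}$ be that of the vectors
\begin{align}
|1\rangle\otimes\sqrt{(I+M)/2}\,\psi_L(\xx_a)+|2\rangle\otimes\sqrt{(I-M)/2}\,\psi_L(\xx_a).
\end{align}
The blocks and this last map preserve inner products, so all $\Delta_j$ vanish. The expectation of $Z\otimes I$ in the last vector is $f(\xx_a)$.

For the converse, let $X$ and $Y$ be matrices with $m$ columns and $q^2m$ rows. Write $X=V\sqrt{X^\dagger X}$ and $Y=V'\sqrt{Y^\dagger Y}$ with isometries $V$ and $V'$. A unitary $W$ with $WV=V'$ satisfies
\begin{align}\label{eq:ps}
\|WX-Y\|_2^2=\big\|\sqrt{X^\dagger X}-\sqrt{Y^\dagger Y}\big\|_2^2\le\|X^\dagger X-Y^\dagger Y\|_1 .
\end{align}
The last step is the Powers--St{\o}rmer inequality~\cite{powers}. A unitary minimizing the left side is obtained from a singular value decomposition of $YX^\dagger$.

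Realize each $\Gamma_j$ by vectors $\xi^j_a\in\bbC^q\otimes\bbC^{mq}$. Choose $W^{(j)}$ as in Eq.~\eqref{eq:ps}, where $Y$ has the columns $\xi_a^{j+1}$. The columns of $X$ are $S^{(j)}(\xx_a)\xi_a^j$ for $j\ge1$, and all equal to the initial state $|0\rangle$ for $j=0$. Let $h$ be the model with these blocks and the observable $Z\otimes I$, and let $\psi_j$ denote its states.

Put $e_j^2=\sum_a\|\psi_j(\xx_a)-\xi_a^{j+1}\|^2$ and $e_{-1}=0$. Unitarity and the triangle inequality give $e_j\le e_{j-1}+\|\Delta_j\|_1^{1/2}$. Since $\sum_a\|\xi_a^{L+1}\|^2=m$, Cauchy--Schwarz yields
\begin{align}
\sum_a|h(\xx_a)-p_a(\Gamma_{L+1})|\le\sum_a\|\psi_L(\xx_a)-\xi_a^{L+1}\|\,\big(1+\|\xi_a^{L+1}\|\big)\le2\sqrt m\,e_L .
\end{align}
This proves Eq.~\eqref{eq:round}.
\end{proof}

\subsection{A lower bound for all quantum learners}

We rely on the following form of Elton's theorem.

\begin{theorem}[Theorem 17 of Ref.~\cite{mv}]\label{thm:elton}
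There is an absolute constant $c_0>0$ with the following property. Let $w_1,\dots,w_m$ lie in the unit ball of a Banach space. Suppose $\bbE\|\sum_a\gamma_aw_a\|\ge\rho m$ for some $\rho>0$, where the $\gamma_a$ are independent standard Gaussians. Then there are $\kappa,t\in(c_0\rho,1)$ and a set $\mathcal I$ of at least $\kappa^2m$ indices such that $\kappa t\log^{1.6}(2/t)\ge c_0\rho$ and
\begin{align}
\Big\|\sum_{a\in\mathcal I}\alpha_aw_a\Big\|\ge t\sum_{a\in\mathcal I}|\alpha_a|\qquad\text{for all real }\alpha .
\end{align}
\end{theorem}

\begin{lemma}\label{lem:lower}
With $\calE_m=\calE_m(\calQ)$, we have $\calR_m(\calQ)\le C'\,\calE_m\log^{1.6}(2/\calE_m)$ for an absolute constant $C'$.
\end{lemma}
\begin{proof}
Fix $\xx_1,\dots,\xx_m\in\calX$, and let $\mathcal K=\{(f(\xx_a))_a:f\in\calQ\}\subseteq[-1,1]^m$. By Lemma~\ref{lem:sdp}, $\mathcal K$ is a linear image of the compact convex set of variables with all $\Delta_j=0$. It is symmetric, because $M$ may be replaced by $-M$.

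Thus $\|\alpha\|_{\mathcal K}=\max_{p\in\mathcal K}\sum_a\alpha_ap_a$ is a seminorm, in which the standard basis vectors have length at most one. Set
\begin{align}
\rho=\sqrt{2/\pi}\;\bbE_\sigma\|\sigma\|_{\mathcal K}/m .
\end{align}
This number is positive, since $\calQ$ contains the constant functions $\pm1$. Jensen's inequality gives $\bbE\|\gamma\|_{\mathcal K}\ge\rho m$. We apply Theorem~\ref{thm:elton} to the basis vectors in the quotient by the kernel of the seminorm, and obtain $\kappa$, $t$ and $\mathcal I$.

Comparing support functions shows that the projection of $\mathcal K$ onto the coordinates in $\mathcal I$ contains $[-t,t]^{\mathcal I}$. Hence every pattern $(t\sigma_a)_{a\in\mathcal I}$ is realized by a model in $\calQ$. In particular, the inputs indexed by $\mathcal I$ are distinct.

Let $k=|\mathcal I|$ and $\beta=\sqrt{k/(8m)}$. Under $P_\sigma$, draw $a\in\mathcal I$ uniformly. Label $\xx_a$ by $t\sigma_a$ with probability $(1+\beta)/2$, and by $-t\sigma_a$ otherwise. Clipping predictions to $[-t,t]$ does not increase their error, and a clipped predictor has
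\begin{align}
\err_{P_\sigma}(h)=t-\frac\beta k\sum_{a\in\mathcal I}\sigma_ah(\xx_a).
\end{align}
Some model in $\calQ$ achieves the error $t-\beta t$. Neighboring distributions have overlap
\begin{align}
1-\frac{1-\sqrt{1-\beta^2}}k\ge1-\frac{\beta^2}k ,
\end{align}
so Lemma~\ref{lem:guess} gives $\bbE[\sigma_ah(\xx_a)]\le t/2$ for every learner. Consequently,
\begin{align}
\calE_m\ge\frac{\beta t}2\ge\frac{\kappa t}6\ge\frac{c_0\rho}{6\log^{1.6}(2/(c_0\rho))}.
\end{align}

Either $\rho\le\calE_m$, or this inequality implies $\rho\le(6/c_0)\,\calE_m\log^{1.6}(2/(c_0\calE_m))$. Predicting zero shows that $\calE_m\le1$. In both cases, $\rho$ is therefore at most an absolute constant times $\calE_m\log^{1.6}(2/\calE_m)$. Taking the supremum over the inputs concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\lambda=3(L+1)/\eta$. The algorithm minimizes the convex function
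\begin{align}
\Phi=\frac1m\sum_a|y_a-p_a(\Gamma_{L+1})|+\frac\lambda m\sum_{j=0}^L\|\Delta_j\|_1
\end{align}
over positive semidefinite matrices of trace $m$. In the Frobenius norm, the diameter of this set and the Lipschitz constant of $\Phi$ are polynomial in $m$, $q$, $L$ and $\lambda$. Projections and subgradients are computed from eigendecompositions. The projected subgradient method~\cite{bubeck} thus finds an $\eta/3$-optimal point in polynomial time.

By the first part of Lemma~\ref{lem:sdp}, the minimum of $\Phi$ is at most the optimal training error over $\calQ$. Apply the second part to the point found. Since $2\sqrt t\le\lambda t+1/\lambda$ for all $t\ge0$, the resulting model $h$ has training error at most
\begin{align}
\Phi+\frac{L+1}\lambda=\Phi+\frac\eta3 .
\end{align}
The remaining $\eta/3$ covers finite precision. Hence $h$ is within $\eta$ of the optimum, and Eq.~\eqref{eq:learn} follows from Eq.~\eqref{eq:erm} and Lemma~\ref{lem:lower}.
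\end{proof}

\section{Optimality of the dependence on depth}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\ell=L/2$. We use a mode register with basis $|0\rangle,\dots,|\ell\rangle$ and a data register of $d$ qubits. Every encoding layer applies $S(\xx)=\bigotimes_i\operatorname{diag}(1,e^{-ix_i})$ to the data register. For $\xx\in\{0,\pi\}^d$, this operator fixes $|0^d\rangle$ and squares to the identity. The states $|\chi_{\xx}\rangle=S(\xx)|+\rangle^{\otimes d}$ form an orthonormal basis.

Choose $\alpha$ with $\sin^2\alpha=1/\ell$. For $t=1,\dots,\ell$, define two unitaries that do not depend on the input. The unitary $V_t$ rotates the modes $0$ and $t$ so that $|0\rangle\mapsto\cos\alpha|0\rangle+\sin\alpha|t\rangle$, and then applies Hadamard gates to the data register if the mode is $t$. The unitary $O_t$ multiplies $|t\rangle|\chi_{\xx'}\rangle$ by $(-1)^{h(\xx')}$ for every $\xx'\in\calX$, and acts trivially on the other modes. Starting from $|0\rangle|0^d\rangle$, round $t$ applies
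\begin{align}
V_t^\dagger\,S(\xx)\,O_t\,S(\xx)\,V_t .
\end{align}

By induction, the data register is in the state $|0^d\rangle$ between rounds, and mode $t$ is empty before round $t$. The round multiplies the amplitude of mode $0$ by $\cos^2\alpha+(-1)^{h(\xx)}\sin^2\alpha$. Let $M$ project onto mode $0$. Then $f(\xx)=1$ if $h(\xx)=0$, and $f(\xx)=(1-2/\ell)^{2\ell}\le e^{-4}$ if $h(\xx)=1$. All final states lie in the space $\mathcal V$ spanned by the vectors $|i\rangle|0^d\rangle$, whose dimension is $\ell+1\le L$.

To bound $\calR_m$, we may consider the states directly after the encoding layers, because the following block can be absorbed into the observable. In round $t$, write such a state as $\psi=u+w$, where $w$ is its component in mode $t$. Then $u\in\mathcal V$, $\|u\|\le1$, $\|w\|^2\le1/\ell$ and
\begin{align}
\psi\psi^\dagger=ww^\dagger+\psi u^\dagger+uw^\dagger .
\end{align}
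At every depth and for every observable, the first term contributes at most $1/\ell$ to $\frac1m\sum_a\sigma_af(\xx_a)$.

Let the subscript $a$ refer to the input $\xx_a$. Each of the matrices $\sum_a\sigma_a\psi_au_a^\dagger$ and $\sum_a\sigma_au_aw_a^\dagger$ has rank at most $L$ and expected squared Frobenius norm at most $m$. Its expected trace norm is therefore at most $\sqrt{Lm}$. We bound the maximum of these contributions over the $L$ depths by their sum and obtain
\begin{align}
\calR_m\le\frac2L+2L\sqrt{\frac Lm}.
\end{align}
For $m=4L^5$, the right side equals $3/L$.
\end{proof}

If $h$ is in $\mathsf{BQP}$, then $O_t$ is implemented with ancillas by computing $h$ coherently, applying the phase and uncomputing. After error reduction, all states and all bounds above change by an exponentially small amount.

\end{document}
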